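# A Short Proof of the Law of the Iterated Logarithm and Central Limit Theorem for L-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Rao and Tomkins characterized the law of the iterated logarithm and the central limit theorem for $\sum_{i\le n}J(i/n)H(X_{i:n})$, where the sample is i.i.d., $J$ is Lipschitz on $[0,1]$, and $H$ is any Borel function with $E|H(X)|<\infty$. We derive both characterizations, under the same assumptions, from one elementary lemma. The remainder in the linearization of the statistic is linear in $H$. For an indicator it is the error of a Riemann sum plus a Taylor remainder, and the general case follows because step functions are dense in $L^1$. No earlier theorem on L-statistics is used.

**Key words.** Central limit theorem, empirical process, law of the iterated logarithm, L-statistics.

## 1 Introduction

Let $\{X,X_n;\ n\ge1\}$ be i.i.d. real random variables with distribution function $F$, and write $X_{1:n}\le\dots\le X_{n:n}$ for $X_1,\dots,X_n$ arranged in increasing order. We study the L-statistics

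$$L_n=\sum_{i=1}^n J\Big(\frac in\Big)H(X_{i:n}),\qquad n\ge1 .$$

The classical central limit theorem (CLT) and law of the iterated logarithm (LIL) for such statistics assume that $H$ is a difference of monotone functions. See Shorack (1972), Wellner (1977), and the books of Serfling (1980) and Shorack and Wellner (1986). Li, Rao and Tomkins (1997, Theorems 2.1 and 2.2) removed this assumption for Lipschitz $J$. Supposing only that $E|H(X)|<\infty$, they showed that one second moment condition is necessary and sufficient for each of the two laws. Li, Liu and Rosalsky (2008) later studied the LIL when that moment is infinite.

The proof of Li, Rao and Tomkins is the only one we know in this generality; our comparisons refer to their 1997 report. It approximates $H$ by smooth functions in two norms at once. To the approximants it applies two substantial theorems on L-statistics: the LIL of Wellner (1977, Theorem 4) and the CLT in Shorack and Wellner (1986, Chapter 19). It then rewrites the resulting variances and passes to the limit, separately for each law.

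Our purpose is to give a proof that needs neither of those theorems, no second norm, and no limit of variances. The following example is what replaces them.

**Example 1.1** Let $X$ be uniform on $(0,1)$ and let $H$ be the indicator of $(0,a]$. If $k$ of the first $n$ observations lie in $(0,a]$, then

$$L_n=J(1/n)+J(2/n)+\dots+J(k/n).$$

The order statistics have disappeared, and linearizing $L_n$ in the binomial variable $k$ is a matter of calculus.

The idea is to extend from this example the assertion that *the remainder of the linearization is negligible*. Unlike the CLT or the LIL, that assertion is plainly preserved by linear combinations, so indicators suffice. It also involves no second moment, so approximation in $L^1$ suffices. Once it is proved, both directions of both theorems are statements about one sum of i.i.d. variables.

Several ingredients come from earlier work. The reduction to uniform variables, the bound on the sum in Step 1 below, and the idea of approximating $H$ are in Li, Rao and Tomkins (1997). Deducing the CLT and the LIL together from a remainder that is small relative to the Kolmogorov–Smirnov distance is the method of Boos (1979) and Boos and Serfling (1980). The quadratic Taylor bound in Step 2 is standard for Lipschitz scores (Serfling, 1980, Chapter 8). Step-function approximation of remainders is familiar from rank statistics (see Ruymgaart, Shorack and van Zwet, 1972). Our contribution is their combination in Lemma 2.3.

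Section 2 contains the theorems and their proof. Section 3 treats perturbed scores. Section 4 recalls short proofs of two textbook facts quoted in Section 2.

## 2 Main Results

We assume throughout that $H$ is a real Borel function and that

$$E|H(X)|<\infty,\qquad |J(s)-J(t)|\le B|s-t|\quad(0\le s,t\le1) \tag{2.1}$$

for some constant $B$. Then $J$ is absolutely continuous, and we fix a Borel version of $J'$ with $|J'|\le B$.

Let $\{U,U_n;\ n\ge1\}$ be i.i.d. uniform on $(0,1)$. Put $F^{\leftarrow}(t)=\inf\{x:F(x)\ge t\}$ and $h=H\circ F^{\leftarrow}$, so that $\|h\|_1=\int_0^1|h(t)|\,dt=E|H(X)|$. Define

$$Z=J(U)h(U),\qquad \mu=EZ,\qquad Y=-Z+\mu-\int_0^1\big(I_{\{U\le t\}}-t\big)J'(t)h(t)\,dt. \tag{2.2}$$

The integral is bounded in absolute value by $B\|h\|_1$ and has mean zero by Fubini's theorem. Hence $EY=0$, and $\sigma^2=EY^2$ is finite if and only if

$$EZ^2<\infty. \tag{2.3}$$

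The two theorems of Li, Rao and Tomkins are as follows. We write $a_n=\sqrt{2n\log\log n}$ for $n\ge3$.

**Theorem 2.1** (LIL for L-statistics) *Assume (2.1). Then $\limsup_n|L_n-n\mu|/a_n$ is almost surely finite if and only if (2.3) holds, and in that case*

$$\limsup_{n\to\infty}\frac{L_n-n\mu}{a_n}=\sigma,\qquad \liminf_{n\to\infty}\frac{L_n-n\mu}{a_n}=-\sigma\qquad\text{a.s.}$$

**Theorem 2.2** (CLT for L-statistics) *Assume (2.1). Then $\{(L_n-n\mu)/\sqrt n;\ n\ge1\}$ is bounded in probability if and only if (2.3) holds, and in that case*

$$\frac{L_n-n\mu}{\sqrt n}\xrightarrow{\ d\ }N(0,\sigma^2).$$

The value $\sigma=0$ is allowed. For the proofs, set

$$\alpha_n(t)=\sum_{i=1}^n\big(I_{\{U_i\le t\}}-t\big),\qquad M_n=\sup_{0\le t\le1}|\alpha_n(t)|.$$

Besides the strong law of large numbers we use three classical facts, all of which the original proof also uses. In the first two, $S_n$ is the $n$th partial sum of i.i.d. variables with mean zero and variance $\sigma^2\le\infty$.

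**(A)** If $\sigma<\infty$, then $\limsup S_n/a_n=\sigma$ and $\liminf S_n/a_n=-\sigma$ a.s. (Hartman and Wintner, 1941). If $\sigma=\infty$, then $\limsup|S_n|/a_n=\infty$ a.s. (Strassen, 1966).

**(B)** If $\sigma<\infty$, then $S_n/\sqrt n\to N(0,\sigma^2)$ in distribution. If $\sigma=\infty$, then $S_n/\sqrt n$ is not bounded in probability.

**(C)** $M_n/\sqrt n$ is bounded in probability (Kolmogorov, 1933), and $M_n=O(a_n)$ a.s. (Smirnov, 1944).

Facts (A) and (B) are the case $J\equiv1$ of the theorems. Fact (C) involves neither $J$ nor $H$, and is proved in a few lines in Section 4.

For an integrable Borel function $f$ on $(0,1)$, define

$$R_n(f)=\sum_{i=1}^n\Big(J\Big(\frac in\Big)-J(U_{i:n})\Big)f(U_{i:n})-\int_0^1\alpha_n(t)J'(t)f(t)\,dt, \tag{2.4}$$

where the $U_{i:n}$ are the order statistics of $U_1,\dots,U_n$. Note that $R_n(f)$ is linear in $f$.

**Lemma 2.3** *Let $J$ be as in (2.1). For every integrable Borel function $f$ on $(0,1)$,*

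$$\frac{R_n(f)}{M_n+\sqrt n}\longrightarrow0\qquad\text{a.s.}$$

**Proof** *Step 1: a bound for all $f$.* Almost surely the $U_i$ are distinct, so $\alpha_n(U_{i:n})=i-nU_{i:n}$ and $|i/n-U_{i:n}|\le M_n/n$. Therefore

$$|R_n(f)|\le BM_n\Big(\frac1n\sum_{i=1}^n|f(U_i)|+\|f\|_1\Big),$$

and the strong law gives

$$\limsup_{n\to\infty}\frac{|R_n(f)|}{M_n+\sqrt n}\le2B\|f\|_1\qquad\text{a.s.} \tag{2.5}$$

*Step 2: indicators.* Let $f=I_{(0,a]}$ with $0<a<1$, and let $k=na+\alpha_n(a)$ be the number of $i\le n$ with $U_i\le a$. We have

$$\int_0^aI_{\{U_i\le t\}}J'(t)\,dt=\big(J(a)-J(U_i)\big)I_{\{U_i\le a\}},\qquad \int_0^atJ'(t)\,dt=aJ(a)-\int_0^aJ(t)\,dt,$$

and hence

$$\int_0^a\alpha_n(t)J'(t)\,dt=(k-na)J(a)-\sum_{i=1}^kJ(U_{i:n})+n\int_0^aJ(t)\,dt .$$

When this is substituted in (2.4), the terms $J(U_{i:n})$ cancel and leave

$$R_n(f)=\Big[\sum_{i=1}^kJ\Big(\frac in\Big)-n\int_0^{k/n}J(t)\,dt\Big]+n\int_a^{k/n}\big(J(t)-J(a)\big)\,dt .$$

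The bracket is the sum of the $k\le n$ terms $n\int_{(i-1)/n}^{i/n}(J(i/n)-J(t))\,dt$, each of absolute value at most $B/n$. The last term has absolute value at most $Bn(k/n-a)^2\le BM_n|k/n-a|$. Since $k/n\to a$ a.s. by the strong law,

$$\frac{|R_n(f)|}{M_n+\sqrt n}\le\frac B{\sqrt n}+B\Big|\frac kn-a\Big|\longrightarrow0\qquad\text{a.s.}$$

*Step 3: density.* By linearity, the lemma holds for every finite linear combination $s$ of these indicators. Applying (2.5) to $f-s$, we obtain

$$\limsup_{n\to\infty}\frac{|R_n(f)|}{M_n+\sqrt n}\le2B\|f-s\|_1\qquad\text{a.s.}$$

Such step functions are dense in $L^1(0,1)$. Letting $s$ run through a sequence that converges to $f$ completes the proof. $\square$

**Proof of Theorems 2.1 and 2.2** The assertions depend only on the law of the sequence $\{X_n\}$, so we may take $X_n=F^{\leftarrow}(U_n)$. As $F^{\leftarrow}$ is nondecreasing, $H(X_{i:n})=h(U_{i:n})$. Let $Y_i$ be given by (2.2) with $U_i$ in place of $U$, and put

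$$S_n=-\sum_{i=1}^nY_i=\sum_{i=1}^nJ(U_i)h(U_i)-n\mu+\int_0^1\alpha_n(t)J'(t)h(t)\,dt .$$

Adding (2.4) with $f=h$ gives the identity

$$L_n-n\mu=S_n+R_n(h).$$

By Lemma 2.3 and (C), whether or not (2.3) holds,

$$\frac{R_n(h)}{a_n}\to0\quad\text{a.s.},\qquad \frac{R_n(h)}{\sqrt n}\to0\quad\text{in probability}.$$

The summands $-Y_i$ of $S_n$ are i.i.d. with mean zero, and their variance $\sigma^2$ is finite exactly when (2.3) holds. Theorem 2.1 now follows from (A), and Theorem 2.2 from (B). $\square$

## 3 Applications and Examples

Li, Rao and Tomkins remark that the points $i/n$ may be moved slightly. This extension is also immediate.

**Corollary 3.1** *Assume (2.1), and let the real numbers $c_{i,n}$ satisfy $\max_{i\le n}|c_{i,n}-J(i/n)|=o(n^{-1/2})$. Then Theorems 2.1 and 2.2 hold with $\sum_{i\le n}c_{i,n}H(X_{i:n})$ in place of $L_n$. In particular, one may take $c_{i,n}=J(t_{i,n})$ with $t_{i,n}\in[0,1]$ and $\max_{i\le n}|t_{i,n}-i/n|=o(n^{-1/2})$.*

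**Proof** The two statistics differ by at most $o(n^{-1/2})\sum_{i\le n}|H(X_i)|$, which is $o(\sqrt n)$ a.s. by the strong law. $\square$

**Example 3.2** Suppose $E|X|<\infty$. Gini's mean difference can be written as

$$G_n=\frac2{n(n-1)}\sum_{i<j\le n}|X_i-X_j|=\frac1n\sum_{i=1}^n\Big(4\,\frac{i-1}{n-1}-2\Big)X_{i:n}.$$

Corollary 3.1 applies to $nG_n$ with $J(t)=4t-2$, $H(x)=x$ and $\mu=E|X_1-X_2|$. The function $F^{\leftarrow}$ is bounded on $[1/4,3/4]$, and $1\le|J|\le2$ elsewhere, so (2.3) is equivalent to $EX^2<\infty$. For integrable $X$, this recovers parts (ii) and (iii) of Theorem 3.3 of Li, Rao and Tomkins (1997).

## 4 Two Classical Facts

This section contains nothing new and may be skipped. We recall standard proofs of (C) and of the converse in (B), to show that these citations conceal little work.

**Proof of (C)** Let $\{U_i'\}$ be an independent copy of $\{U_i\}$, and let $\{\varepsilon_i\}$ be independent fair signs, independent of both sequences. For $\lambda>0$, Jensen's inequality, symmetry and the Cauchy–Schwarz inequality give

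$$Ee^{\lambda M_n}\le E\exp\Big(\lambda\sup_t\Big|\sum_{i\le n}\varepsilon_i\big(I_{\{U_i\le t\}}-I_{\{U_i'\le t\}}\big)\Big|\Big)\le E\exp\Big(2\lambda\sup_t\Big|\sum_{i\le n}\varepsilon_iI_{\{U_i\le t\}}\Big|\Big).$$

Given the $U_i$, the last supremum has the law of $\max_{k\le n}|\varepsilon_1+\dots+\varepsilon_k|$. By Lévy's inequality,

$$Ee^{\lambda M_n}\le2Ee^{2\lambda|\varepsilon_1+\dots+\varepsilon_n|}\le4(\cosh2\lambda)^n\le4e^{2\lambda^2n}.$$

Now $M_n$ is a submartingale, being the supremum of the submartingales $|\alpha_n(t)|$ over rational $t$. Doob's inequality for $e^{\lambda M_n}$ with $\lambda=x/(4\sqrt n)$ yields

$$P\Big(\max_{m\le n}M_m\ge x\sqrt n\Big)\le4e^{-x^2/8},\qquad x>0 .$$

This proves the first assertion. For the second, take $n=2^j$ and $x=4\sqrt{\log j}$ and apply the Borel–Cantelli lemma. $\square$

**Proof of the converse in (B)** (The same argument appears, for example, in Beare and Kaji, 2026, Lemma 2.2.) Let the summands $\xi_i$ have characteristic function $\varphi$. If $S_n/\sqrt n$ is bounded in probability, there is $t>0$ such that $|\varphi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Since $1-x\le-\log x$,

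$$nE\Big(1-\cos\frac{t(\xi_1-\xi_2)}{\sqrt n}\Big)=n\big(1-|\varphi(t/\sqrt n)|^2\big)\le\log2 .$$

Fatou's lemma gives $E(\xi_1-\xi_2)^2<\infty$, and $E\xi_1^2\le E(\xi_1-\xi_2)^2$ by Jensen's inequality. $\square$
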